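# The VC-Dimension of Landmark Distances for Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The landmark distances of Phillips and Tang compare two objects through their relation to $n$ landmark points. For trajectories, the known bounds on the VC-dimension of their metric balls are linear in $n$. We show that for trajectories with $k\ge 9$ segments and $n$ random landmarks, with $n$ large, the VC-dimension is $\Theta(k\log n)$. The upper bound comes from a general theorem: summing any semialgebraic function with $p$ parameters over $n$ random points gives ranges of VC-dimension $O(p\log n)$, although the sum may have algebraic degree exponential in $n$. The bound stays logarithmic for adversarial landmarks after an exponentially small random perturbation. We also show that for lines with unsigned distances the worst-case VC-dimension is $\Theta(\log n)$, which settles a case left open by Phillips and Tang.

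## 1 Introduction

How much data is needed to work with a distance depends on the complexity of its balls. If they have VC-dimension $\nu$, then $O(\nu/\varepsilon^2)$ sampled objects suffice to estimate the mass of every ball, or to learn a ball classifier, with error $\varepsilon$ [LLS]. Similar bounds hold for kernel density estimates [JKPV].

This paper studies $\nu$ for the landmark distances of Phillips and Tang [PT1]. Fix landmarks $Q=\{q_1,\dots,q_n\}$, $n\ge2$. For a closed set $J$, let $v_i(J)$ be the distance from $q_i$ to $J$, and let $\pi_i(J)$ be the closest point, with ties broken lexicographically. The distances are
$$
\mathtt d_Q(J,J')=\Big(\frac1n\sum_{i}\big(v_i(J)-v_i(J')\big)^2\Big)^{1/2},\qquad
\mathtt d_Q^\pi(J,J')=\frac1n\sum_i\|\pi_i(J)-\pi_i(J')\|.
$$
Our main objects are the planar polygonal curves with at most $k$ segments, denoted $\Gamma_k$. A set of objects is *shattered* if each of its subsets is cut out by a metric ball, and the VC-dimension is the largest size of a shattered set. Logarithms are base 2.

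For hyperplanes with *signed* distances, Phillips and Tang proved a bound independent of $n$. They could not decide whether the same holds for lines with unsigned distances. For $\mathtt d_Q$ on trajectories their bound is $n+1$, from the embedding in $\mathbb R^n$.

**Key difficulty.** The usual way to bound a VC-dimension is to describe the ranges by polynomials of low degree and count sign patterns [GJ]. Here membership in a ball compares a sum of $n$ square roots with a threshold. Eliminating the roots gives degree exponential in $n$, and hence a bound that is again linear in $n$ [ADKZ]. Polynomial bounds on the zeros of such sums are known in one variable and are open in two or more [BKLNZ]. It is also not enough to approximate the roots: the shattered set is chosen after the landmarks, and its margins may be arbitrarily small.

**Main results.** For landmarks drawn at random from a square, one of the choices proposed in [PT1], we determine the VC-dimension up to an absolute constant. For $k\ge9$ and $n$ large in terms of $k$, the balls of both $\mathtt d_Q$ and $\mathtt d_Q^\pi$ on $\Gamma_k$ have VC-dimension $\Theta(k\log n)$ with high probability (Theorem 4.1).

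The upper bound holds for sums of an arbitrary semialgebraic function over independent points with bounded densities (Theorem 3.1). It concerns the exact ranges and assumes no margin. The density bound and the failure probability enter only through a double logarithm.

Two simpler results treat worst-case landmarks. For unsigned lines the VC-dimension is $\Theta(\log n)$ in the worst case (Theorem 2.1). For every $Q$, a linear map to $O(k\log n/\varepsilon^2)$ dimensions preserves $\mathtt d_Q$ on all of $\Gamma_k$ (Theorem 4.2). We do not prove the logarithmic VC-dimension bound for trajectories with every unperturbed $Q$.

## 2 Warm Up: Metric Balls for Lines and Hyperplanes

For hyperplanes there are no square roots to eliminate, so the work lies in the lower bound. We use the landmarks to store a table, which a pair of crossing lines can read.

**Theorem 2.1.** *For every $Q\subset\mathbb R^d$, the balls of $\mathtt d_Q$ on hyperplanes have VC-dimension $O(d\log n)$. There are sets $Q\subset\mathbb R^2$ in general position for which the balls on lines have VC-dimension at least $(\frac14-o(1))\log n$.*

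*Proof.* For the upper bound, describe the center by its unit normal and offset. Its $n$ signed distances have $O(n)^{d+1}$ sign patterns. Within each, membership of a given hyperplane in the ball is a quadratic inequality in $d+2$ variables. If $m$ hyperplanes are shattered, the sign pattern bound (F2) below gives $2^m\le O(n)^{d+1}O(m)^{d+2}$. Since $m\le n+1$, we get $m=O(d\log n)$.

The lower bound takes three steps. Fix $m$, and put $M=2^m$, $h=1/(4m+4)$, $B=\{jh:|j|\le m+1\}$ and $f(t)=\sqrt{1+t^2}$. Let $D_t$ and $D_s$ denote central second differences with steps $h$ and $1$.

*Step 1: a balanced measure.* Give each $t\in B$ the mass $\mu(t)=D_tf(t)/(2h)\in[h/4,h/2]$. The total mass $m_0$ and second moment $m_2$ satisfy $0\le m_2\le m_0\le1/2$. The function $f(b)-\sum_t\mu(t)|t-b|$ is even and has zero second differences on $B$. So on $B$ it equals a constant $c_0\in[7/8,1]$.

Add mass $c_0/(2R)$ at each of $\pm R$, where $R\in[1,2]$ solves $c_0(R-1/R)=m_0-m_2$. Now $\mu$ has mean zero, and its second moment equals its total mass $|\mu|$. Hence for $b\in B$,
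$$
\sum_t\mu(t)|t-b|=f(b),\qquad \sum_t\mu(t)(t-b)^2=|\mu|f(b)^2. \tag{1}
$$

*Step 2: the table.* Let $E(a,b)\in\{\pm1\}$, for $a\in\{2,\dots,M+1\}$ and $b\in\{h,\dots,mh\}$, have all $2^m$ sign vectors as its rows. Put $E=0$ elsewhere. For $s\in\{1,\dots,M+2\}$ and $t\in B\cup\{\pm R\}$, give the site $(s,st)$ the weight
$$
w(s,t)=\mu(t)+\frac{h}{64s}\,D_sD_tE(s,t)\ \ge 0 .
$$
This site is at distance $|s-a|$ from the line $x=a$, and at distance $s|t-b|/f(b)$ from the line $y=bx$. Expand the square below, apply (1), and sum by parts. The operator $D_s$ kills linear functions and sends $|s-a|$ to $2\cdot\mathbf 1_{s=a}$, while $D_t$ sends $|t-b|$ to $2h\cdot\mathbf 1_{t=b}$. This gives
$$
\sum_{s,t}w(s,t)\Big(|s-a|-\frac{s|t-b|}{f(b)}\Big)^2=c(a)-\frac{h^2E(a,b)}{8f(b)}, \tag{2}
$$
where $c(a)$ does not depend on $b$. The term of the site $(a,aR)$ shows that $c(a)>0$.

*Step 3: rounding.* Let $W=O(M)$ be the total weight. Place $n$ landmarks on the sites, with multiplicities within $1$ of $nw(s,t)/W$. Then $W\mathtt d_Q^2$ differs from (2) by $O(M^4m/n)$. This is less than $h^2/10$ once $n\ge Cm^316^m$ for a suitable constant $C$. So the balls of squared radius $c(a)/W$ around the lines $x=a$ shatter the $m$ lines $y=bx$. All inequalities are strict, so the landmarks can be moved into general position. ∎

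## 3 Sums over Random Landmarks

**Theorem 3.1.** *Let $\varphi:[0,1]^d\times\mathbb R^p\times\mathbb R^p\to\mathbb R$ be semialgebraic, not necessarily continuous. There is a constant $C=C(\varphi)$ with the following property. Let $q_1,\dots,q_n\in[0,1]^d$ be independent, each with density at most $\kappa$, and let $0<\delta\le1/2$. With probability at least $1-\delta$, the ranges*
$$
R_x=\Big\{y\in\mathbb R^p:\ \sum_{i=1}^n\varphi(q_i;x,y)\le0\Big\},\qquad x\in\mathbb R^p,
$$
*have VC-dimension at most $216\,p\log n+C\log\log(n\kappa/\delta)$.*

The idea is to arrange the sums for $T$ values of $x$ and $T$ values of $y$ in a table. Every entry has an approximation of low degree. If an entry is very small, the approximation does not determine its sign. However, the approximation together with the exact values of the *other* entries usually does. The table has $T^2$ entries but only $2pT$ parameters, and we show that this inference fails for at most $2pT$ entries.

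### 3.1 Notation and Tools

Throughout this section, constants and $O(1)$ exponents depend only on $\varphi$. Put
$$
T=16p,\qquad K=T^2,\qquad r=2pT=K/8,\qquad \Lambda=n\kappa/\delta\ge4 .
$$
For $u=(x^1,\dots,x^T,y^1,\dots,y^T)\in\mathbb R^r$, define the tables
$$
g(q;u)=\big(\varphi(q;x^a,y^b)\big)_{a,b}\in\mathbb R^K,\qquad G(u)=\sum_i g(q_i;u).
$$
Write $g_\lambda=\langle\lambda,g\rangle$ for $\lambda\in\mathbb R^K$. The gradient $\nabla$ and the oscillation $\operatorname{osc}=\sup-\inf$ are taken in $q$. The ball $B(q,\rho)$ is real and closed.

A set has *complexity $t\ge2$* if it is determined by the signs of at most $t$ real polynomials of degree at most $t$. The complexity of a map is that of its graph. A semialgebraic set or map is *fixed* if it depends only on $\varphi$. We use these standard facts [BPR, BCR, Mat].

- **(F1)** A set defined from sets of complexity $t$ by a first-order formula of size $O(1)$, in $O(1)$ variables, has complexity $t^{O(1)}$. One can select a point in each nonempty fiber of such a set by a map of complexity $t^{O(1)}$. The connected components of the fibers of a fixed set can be listed as the fibers of $O(1)$ fixed sets.
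- **(F2)** Any $t$ polynomials of degree at most $D$ in $v$ variables have at most $(50tD)^v$ sign patterns, with zero signs allowed.
- **(F3)** Outside a null set, a semialgebraic map is $C^1$ with locally constant rank. The domain of a univariate function of complexity $t$ splits into $t^{O(1)}$ points and intervals of monotonicity. A fixed function of $\eta>0$ is at most $\eta^{-O(1)}$ for small $\eta$.

### 3.2 Regions of the Landmark Domain

We first cover almost all landmarks by $O(1)$ regions. In each region, the gradients at a few landmarks control the oscillation of every $g_\lambda$, however much cancellation $\lambda$ creates.

**Lemma 3.2.** *There are constants $h,L,C_1,c>0$ and fixed families of disjoint, possibly empty, open sets $U_1(u,\eta),\dots,U_h(u,\eta)\subset[0,1]^d$ with the following properties for all small $\eta>0$. The map $g(\cdot;u)$ is smooth and bounded on each $U_l$. With probability $1-O((n\kappa)^L\eta^c)$, for all $u$:*

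- **(R1)** *Fewer than $L$ landmarks lie outside $\bigcup_lU_l$.*
- **(R2)** *For every $\lambda$ and $l$, among any $L$ landmarks in $U_l$ there is one with $\|\nabla g_\lambda(q_i;u)\|\ge\eta^{C_1}\operatorname{osc}_{U_l}g_\lambda$.*

*Proof.* Call a real polynomial $\Delta(q)$ *normalized* if the maximum of $|\Delta|+\|\nabla\Delta\|$ on the complex polydisc of radius $2$ equals $1$. It is then $1$-Lipschitz on that polydisc.

*Step 1: defining the regions.* For each $u$, the graph of each coordinate $g_e(\cdot;u)$ lies in the zero set of a nonzero square-free polynomial $\Pi_e(q,z)$ of degree $O(1)$. There is also a nonzero polynomial $\Pi_0(q)$ of degree $O(1)$ that vanishes on the boundary of the cube and at all discontinuities of $g(\cdot;u)$. Let $\Delta_u$ be the normalization of the nonzero polynomial
$$
\Pi_0\prod_e\operatorname{Res}_z(\Pi_e,\partial_z\Pi_e).
$$
The requirements on these polynomials are first-order in their coefficients. By (F1) we may take $u\mapsto\Delta_u$ to be a fixed map. Let the $U_l$ be the components of $\{q\in[0,1]^d:|\Delta_u(q)|>\eta\}$.

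If $q\in U_l$, then $\Delta_u$ has no zero in the complex ball of radius $\eta$ around $q$. On that ball the roots of $\Pi_e$ are holomorphic functions that never meet. The real part of the ball lies in the cube and $g_e$ is continuous there, so $g_e$ agrees with one of these roots. Thus $g$ extends holomorphically to the ball.

*Step 2: small balls control a region.* We claim there is $C_1$ such that for small $\eta$,
$$
\operatorname{osc}_{U_l}g_\lambda\le\eta^{-C_1}\operatorname{osc}_{B(q,\eta/4)}g_\lambda\qquad\text{for all }u,\lambda,l\text{ and }q\in U_l. \tag{3}
$$
For a real unit vector $w$ and $a\in\mathbb R$, the function $f(\zeta)=g_\lambda(q+\eta\zeta w;u)-a$ is holomorphic on the unit disc. It satisfies an irreducible polynomial equation of degree $O(1)$. So it is constant, or it takes no value more than $\nu=O(1)$ times.

In the second case Cartwright's theorem [Hay, Ch. 2] gives
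$$
|f(\zeta)|\le A(\nu)(1-|\zeta|)^{-2\nu}\max_{j\le\nu}|f_j|,
$$
where the $f_j$ are the Taylor coefficients at $0$. Such functions, scaled so that this maximum is $1$, form a normal family with no zero limit. Their suprema on $[-1/4,1/4]$ are therefore bounded below. In both cases we obtain
$$
\sup_{B(q,\eta/2)}|g_\lambda-a|\le O(1)\sup_{B(q,\eta/4)}|g_\lambda-a|.
$$

Any two points of $U_l$ are joined by a chain in $U_l$ with steps at most $\eta/4$. By packing, a shortest chain has $O(\eta^{-d})$ points. Iterate the last inequality along it with $a=g_\lambda(q;u)$. This proves (3) with some finite factor depending only on $\eta$. The least valid factor is a fixed semialgebraic function of $\eta$, so (F3) gives (3) as stated. In particular $g$ is bounded on $U_l$.

*Step 3: bad points lie in thin sets.* Let
$$
Y=\{q\in U_l:\|\nabla g_\lambda(q;u)\|<\eta^{C_1}\operatorname{osc}_{U_l}g_\lambda\}.
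$$
By (3), $Y$ contains no ball of radius $\eta/4$. Since $Y$ has complexity $O(1)$, its boundary lies in the zero set of a normalized polynomial $\Delta$ of degree $O(1)$. Every point of $Y$ is within $\eta/4$ of that boundary, so $|\Delta|\le\eta$ on $Y$.

Let $D$ bound the degrees of these polynomials and of all $\Delta_u$, and put $L=\binom{D+d}{d}$. If (R1) or (R2) fails, some normalized polynomial of degree at most $D$ has absolute value at most $\eta$ at $L$ landmarks. The $L\times L$ matrix of monomials at these landmarks then has a singular value $O(\eta)$, and hence determinant $O(\eta)$.

This determinant is a fixed nonzero polynomial on $[0,1]^{dL}$. It is therefore $O(\eta)$ only on a set of volume $O(\eta^c)$, for some $c>0$. A union bound over $L$-tuples finishes the proof. ∎

Call $Q$ *regular* if (R1) and (R2) hold for all $u$. Set $\eta=\Lambda^{-C_2}$, with $C_2$ so large that $Q$ is regular with probability at least $1-\delta/2$. From now on we suppress the argument $\eta$ of fixed maps.

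### 3.3 Approximating the Table

The next lemma gives $s$ bits of precision at a cost polynomial in $s$. It is a form of the known fact that roots can be approximated with doubly logarithmic effort [Ren], and we include a proof.

**Lemma 3.3.** *Let $c$ be a fixed function with values in $[-1,1]$. For each integer $s\ge2$ there is a list of $s^{O(1)}$ rational functions of degree $s^{O(1)}$ such that, at every point of the domain, one of them has nonzero denominator and is within $2^{-s}$ of $c$.*

*Proof.* At each point $w$, the value $c(w)$ is a root of one of the polynomials describing the graph, and of one that does not vanish identically over $w$. Otherwise the graph would contain a vertical interval. So it suffices to build a list of rational functions of the coefficients of a nonzero polynomial $f$, of degree at most $D$, that approximates each root $\xi\in[-1,1]$. We use induction on $D$; for $D=0$ there are no roots.

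Call $\pm1$ and the roots of $f'$ and $f''$ in $[-1,1]$ *special*, ignoring $f''$ if it is zero. Let $b$ be a special point closest to $\xi$, and let $\rho=|\xi-b|$. By induction we have a list containing some $\tilde b$ within $2^{-s-1}$ of $b$. If $\rho\le2^{-s-1}$, then $\tilde b$ will do.

Otherwise $|f'|$ is positive and monotone on $(\xi-\rho,\xi+\rho)$, so it is at most $|f'(\xi)|$ on one half of this interval. Hence the polynomial
$$
\frac{f(\xi+\rho t)}{\rho f'(\xi)}=t+\cdots
$$
has coefficients $O(1)$. So there is a constant $\theta>0$ such that Newton's method, started within $\theta\rho$ of $\xi$, is defined and has error at most $2^{-2^j}$ after $j$ steps.

One of the points $\tilde b+i\theta2^{-l}$, with integers $0\le l\le s+1$ and $|i|\le4/\theta$, is such a start. Apply $\lceil\log s\rceil$ Newton steps to each of them. Each step multiplies the degree by $O(1)$. ∎

Let $0<\varepsilon<1$, to be chosen later, and put $s=\lceil\log(nK/\varepsilon)\rceil$. For a set $A$ of indices of nonempty regions, let $P=P_A(u)$ be the closed convex hull of $0$ and all differences
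$$
g(q;u)-g(q';u),\qquad q,q'\in U_l,\ l\in A.
$$
This set is compact and symmetric, and for nonempty $A$,
$$
\max_{v\in P}\langle\lambda,v\rangle=\max_{l\in A}\operatorname{osc}_{U_l}g_\lambda. \tag{4}
$$

Choose from $P$ a basis of its span of maximum volume, and pad it with zero columns to a $K\times K$ matrix $M$. By Cramer's rule, $P\subset M[-1,1]^K\subset KP$. Choose points $a_l\in U_l$ and vectors $c(q;u)\in[-1,1]^K$ with
$$
g(q;u)=g(a_l;u)+Mc(q;u)\qquad(q\in U_l,\ l\in A).
$$
By (F1), for each $A$ we can take $M$, $a_l$ and $c$ to be fixed maps.

Define $\tilde c$ by replacing each coordinate of $c$ with the first function in its list from Lemma 3.3 that is defined and within $2^{-s}$. Put $\tilde g(q;u)=g(a_l;u)+M\tilde c(q;u)$. We record two observations.

- **(O1)** We have $g(q;u)-\tilde g(q;u)\in(\varepsilon/n)P$.
- **(O2)** For a given $q$, the signs of $s^{O(1)}$ polynomials in $u$ of degree $s^{O(1)}$ determine the region containing $q$ and, for every $A$, the rational functions used by $\tilde c(q;u)$. This follows from (F1).

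Given a regular $Q$ and a point $u$, let $A(u)$ index the regions that contain at least $L$ landmarks. Let $J(u)$ index the landmarks outside these regions, so that $|J(u)|\le(h+1)L$. Take $A=A(u)$ and $J=J(u)$, let $n_l$ count the landmarks in $U_l$, and define
$$
\tilde G(u)=\sum_{i\in J}g(q_i;u)+\sum_{l\in A}n_l\,g(a_l;u)+M\Sigma,\qquad \Sigma=\sum_{i\notin J}\tilde c(q_i;u). \tag{5}
$$
By (O1),
$$
G(u)-\tilde G(u)\in\varepsilon P_{A(u)}(u). \tag{6}
$$

### 3.4 Few Entries Are Uncertain

Call an entry $e$ of the table *uncertain at $u$* if
$$
\tau\mathbf 1_e\in2\varepsilon P_{A(u)}(u)\quad\text{for some }\tau>|G_e(u)|,
$$
where $\mathbf 1_e$ is the coordinate vector. Informally, the error in (6) could change the sign of this entry while leaving all other entries unchanged.

**Lemma 3.4.** *Let $\varepsilon=\Lambda^{-C_3}$ for a large enough constant $C_3$. With probability at least $1-\delta$, the set $Q$ is regular and at every $u$ at most $r$ entries are uncertain.*

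*Proof.* We show that $r+1$ uncertain entries force $O(1)$ of the landmarks into a set $W$, and then bound the volume of $W$.

*Step 1: a witness.* Suppose $Q$ is regular and $E$ is a set of $r+1$ entries that are uncertain at $u$. Put $A=A(u)$ and $J=J(u)$. Note that $A$ is nonempty, since $P\ne\{0\}$. Let a subscript $E$ denote projection to $\mathbb R^E$.

By the definition of uncertainty, $P_E$ is full-dimensional. By symmetry and convexity, $G_E\in2K\varepsilon P_E$. Whenever $P_E$ is full-dimensional, let $N(u)$ be an invertible matrix with columns in $P_E$ and $P_E\subset N(u)[-1,1]^E$. For each $A$ and $E$ we choose it by a fixed map.

Let $S$ index $L$ landmarks from each region in $A$, and write $z=(q_i)_{i\in S}$. Define
$$
H(z,u)=N(u)^{-1}\Big(\sum_{i\in S\cup J}g(q_i;u)+\sum_{i\notin S\cup J}\tilde g(q_i;u)\Big)_E .
$$
Then the following hold.

(a) Every $q_i$ with $i\notin J$ lies in a region indexed by $A$, and $P_A(u)_E$ is full-dimensional.

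(b) $\|H(z,u)\|_\infty\le(2K+1)\varepsilon$.

(c) The matrix $Z=\partial_zH(z,u)$ satisfies $\|Z^{\mathsf T}\lambda\|\ge\eta^{C_1}\|\lambda\|_\infty$ for all $\lambda\in\mathbb R^E$.

Here (b) follows from (O1). For (c), extend $\mu=N^{-\mathsf T}\lambda$ by zeros to $\mathbb R^K$. Then $Z^{\mathsf T}\lambda=(\nabla g_\mu(q_i;u))_{i\in S}$. By (R2) and (4), its norm is at least $\eta^{C_1}\max_{v\in P}\langle\mu,v\rangle$. This maximum is at least $\|\lambda\|_\infty$, because $P_E$ contains the columns of $\pm N$.

*Step 2: conditioning.* There are $n^{O(1)}$ choices of $(A,E,J,S)$. Fix one, and condition on all landmarks outside $S$. Let $W\subset[0,1]^{d|S|}$ be the set of $z$ for which (a)–(c) hold for some $u$.

By (O2) and (F2), the space of $u$ splits into $(ns)^{O(1)}$ sign classes. On each class, the landmarks outside $S\cup J$ stay in the same regions, and the sum of their vectors $\tilde c$ is one rational map of degree $ns^{O(1)}$. So by (F1), $W$ has complexity $(ns)^{O(1)}$, and we can select a witness $u(z)$ for $z\in W$ by a map of complexity $(ns)^{O(1)}$. The same bound holds for
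$$
f(z)=H(z,u(z)).
$$
On each axis-parallel line, each coordinate of $f$ has $(ns)^{O(1)}$ monotone pieces, and it is $O(\varepsilon)$ by (b). Fubini's theorem gives
$$
\int_W\|f'(z)\|\,dz\le(ns)^{O(1)}\varepsilon. \tag{7}
$$

*Step 3: too few parameters.* Almost every $z\in W$ is an interior point near which $f$ and $u(\cdot)$ are $C^1$ and $u'$ has constant rank. The level set of $u(\cdot)$ through such a point is locally a manifold. Its tangent space $\ker u'(z)$ has codimension at most $r$. Along this manifold the second argument of $H$ is constant, so $f'(z)=Z$ on $\ker u'(z)$.

By (c), the row space of $Z$ has dimension $r+1$, and $\|Zv\|\ge\eta^{C_1}\|v\|/\sqrt K$ on it. This row space meets $\ker u'(z)$ in a nonzero vector. Hence $\|f'(z)\|\ge\eta^{C_1}/\sqrt K$ almost everywhere on $W$, and (7) gives
$$
\operatorname{vol}(W)\le(ns)^{O(1)}\eta^{-C_1}\varepsilon .
$$

*Step 4: the union bound.* The conditional probability that $z\in W$ is at most $\kappa^{|S|}\operatorname{vol}(W)$. Summing over all $(A,E,J,S)$ gives $(\Lambda s)^{O(1)}\varepsilon$, with an exponent that does not depend on $\varepsilon$. Since $s=\lceil\log(nK/\varepsilon)\rceil$, this is at most $\delta/2$ when $C_3$ is large. Regularity fails with probability at most $\delta/2$. ∎

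### 3.5 Bounding the VC-Dimension

*Proof of Theorem 3.1.* Fix $Q$ as in Lemma 3.4, and note that $s=O(\log\Lambda)$. Suppose $y_1,\dots,y_m$ are shattered. Let $X$ contain one parameter $x$ for each of the $2^m$ subsets. We build a predictor that gets most memberships right, and then count its outputs.

*Step 1: a reference table.* Draw $x^1,\dots,x^T$ from $X$ and $y^1,\dots,y^T$ from $\{y_1,\dots,y_m\}$, uniformly and independently. At most $r=K/8$ entries are uncertain. So some position $e=(a,b)$ is uncertain with probability at most $1/8$.

Fix all draws except $x^a$ and $y^b$ so that this bound still holds. Write $u(x,j)$ for the resulting point when $x^a=x$ and $y^b=y_j$. By Markov's inequality, for at least half of the $x\in X$, the entry $e$ is uncertain at $u(x,j)$ for at most $m/4$ indices $j$.

*Step 2: the predictor.* For $u=u(x,j)$, let $\alpha$ consist of the entries of $G(u)$ other than $e$. Write $(\alpha,t)$ for the table completed by placing $t$ at $e$. Predict that $y_j\notin R_x$ exactly when
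$$
(\alpha,t)-\tilde G(u)\in\varepsilon P_{A(u)}(u)\quad\text{for some }t>0. \tag{8}
$$
If $G_e>0$, then (8) holds by (6), and the prediction is right. If $G_e\le0$ and (8) holds, subtracting (6) gives $(t-G_e)\mathbf 1_e\in2\varepsilon P$ with $t-G_e>|G_e|$. So the predictor errs only when $e$ is uncertain.

A Hamming ball of radius $m/4$ in $\{0,1\}^m$ has at most $2^{5m/6}$ points. By Step 1, the predictor therefore outputs at least $2^{m/6-1}$ different vectors as $x$ ranges over $X$.

*Step 3: counting the outputs.* Apply (O2) to all $n$ landmarks and all $m$ indices $j$. This gives $mn\,s^{O(1)}$ polynomials in $x\in\mathbb R^p$ of degree $s^{O(1)}$. By (F2) they define at most $(mn)^ps^{O(1)}$ sign classes. On each class and for each $j$, the data $A$, $J$ and $n_l$ in (5) are constant. Moreover $\Sigma$ is one rational map of $x$, of degree $ns^{O(1)}$, with nonvanishing denominator.

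The entries of $\alpha$ outside row $a$ do not depend on $x$. The $T-1$ entries in row $a$ depend on $x$ but not on $j$. Replace these by free variables $\beta\in\mathbb R^{T-1}$, shared by all $j$. This can only increase the number of outputs.

For given $A$ and $|J|$, condition (8) is a fixed semialgebraic condition on
$$
u,\ \eta,\ \varepsilon,\ \alpha,\ (q_i)_{i\in J},\ (n_l)_{l\in A},\ \Sigma .
$$
Eliminate its quantifiers, substitute the rational map for $\Sigma$, and clear denominators. On each class, all $m$ predictions are then determined by the signs of $O(m)$ polynomials in $(x,\beta)\in\mathbb R^{p+T-1}$ of degree $ns^{O(1)}$. By (F2), each class yields at most $(mn)^{p+T-1}s^{O(1)}$ outputs.

*Step 4: comparison.* Since $2p+T-1<18p$, Steps 2 and 3 give
$$
2^{m/6-1}\le(mn)^{18p}s^{O(1)},\qquad\text{so}\qquad m\le108\,p\log(mn)+O(\log s).
$$
If $m\le n$, then $m\le216\,p\log n+O(\log s)$. If $m>n$, then $m\le216\,p\log m+O(\log s)$, and so $m=O(\log s)$. Finally, $\log s=O(\log\log\Lambda)$. ∎

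**Remark.** Suppose an adversary chooses $n$ boxes of side $\sigma$ in the cube, and one landmark is drawn uniformly from each. Then $\kappa=\sigma^{-d}$. Even for $\sigma=\delta=2^{-n}$, the VC-dimension is $O(\log n)$, with a constant depending on $\varphi$. Taking $\kappa=1$ instead shows that the configurations in $[0,1]^{dn}$ with VC-dimension above $216\,p\log n+t$ have volume at most $2n\cdot2^{-2^{t/C}}$.

## 4 Metric Balls for Trajectories

### 4.1 A Tight Bound

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds for every $k\ge9$ and $n\ge n_0(k)$. Let $Q$ consist of $n$ independent uniform points in $[0,1]^2$. With probability at least $1-n^{-c}$, the metric balls of each of $\mathtt d_Q$ and $\mathtt d_Q^\pi$ on $\Gamma_k$ have VC-dimension between $ck\log n$ and $Ck\log n$.*

*Proof.* For the upper bound, let $x\in\mathbb R^{2k+3}$ list the vertices of the center $\gamma$ and a threshold $\rho$. Let $y$ list the vertices of $\gamma'$ and a dummy coordinate. The distance $v(q,\gamma)$ and the closest point $\pi(q,\gamma)$ are semialgebraic. Apply Theorem 3.1 with $\kappa=1$ and $\delta=1/n$ to
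$$
\varphi=\big(v(q,\gamma)-v(q,\gamma')\big)^2-\rho\qquad\text{and}\qquad\varphi=\|\pi(q,\gamma)-\pi(q,\gamma')\|-\rho .
$$
The $\log\log n$ term is absorbed once $n\ge n_0(k)$.

For the lower bound, we find a rich set system in the random points and realize it by balls. Write $q_i=(s_i,t_i)$. Almost surely these $2n$ numbers are distinct. Put
$$
k'=\lfloor(k-1)/4\rfloor,\qquad \ell=\lfloor\tfrac12\log n\rfloor,\qquad M=2k'\ell .
$$

*Step 1: a set system.* Cut the square into $M$ equal vertical strips, and color each landmark by its strip. List the landmarks by increasing $t_i$, and set aside the last one, $q_*$. The colors along the list are independent and uniform. From the list take $k'2^\ell$ disjoint *windows*, each of $\ell$ consecutive landmarks, and divide them into $k'$ groups of $2^\ell$.

A *selection* $\sigma$ picks one window from each group. Let $\chi(\sigma)$ be the set of colors in these windows, so that $|\chi(\sigma)|\le M/2$.

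Take two independent uniform selections $\sigma,\sigma'$. In each group where they differ, $\sigma'$ has $\ell$ fresh colors, and these all lie in $\chi(\sigma)$ with probability at most $2^{-\ell}$. Thus, over the colors and the selections,
$$
\Pr[\chi(\sigma)=\chi(\sigma')]\le(2\cdot2^{-\ell})^{k'}\le2^{-M/4}.
$$
By Markov's inequality, with probability at least $1-2^{-M/8}$ over $Q$, the collision probability is at most $2^{-M/8}$. There are then at least $2^{M/8}$ different sets $\chi(\sigma)$. By the Sauer–Shelah lemma they shatter at least $M/100=\Omega(k\log n)$ colors.

*Step 2: two families of curves.* Let $a\in\mathbb R^n$ be constant on each of $b_0$ blocks of landmarks that are consecutive in the order of $t_i$. Let the curve $X(a)$ run vertically, at abscissa $-1+a_i$, past each block. It passes from one block to the next by a segment spanning the middle third of the gap between them. This curve has at most $2b_0-1$ segments. If $\|a\|_\infty$ is small enough in terms of $Q$, its closest point to $q_i$ is $(-1+a_i,t_i)$.

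Exchanging the axes gives curves $Y(b)$ with closest points $(s_i,-1+b_i)$. For the pair $X(a),Y(b)$, each of $n\mathtt d_Q^2$ and $n\mathtt d_Q^\pi$ has the form
$$
F(a,b)=\sum_i\Psi(1+s_i-a_i,\ 1+t_i-b_i),
$$
with $\Psi(\alpha,\beta)=(\alpha-\beta)^2$ or $\Psi(\alpha,\beta)=\sqrt{\alpha^2+\beta^2}$, respectively. In both cases $\partial_\alpha\partial_\beta\Psi<0$ for positive arguments, and $\partial_\beta\Psi(1+s_*,1+t_*)\ne0$.

*Step 3: realizing the sets.* Take a small $\theta>0$. For each color $j$, let $b^j$ equal $\theta$ on the landmarks of color $j$ and $0$ on the others, except at $q_*$. At $q_*$, use the implicit function theorem to choose a value, tending to $0$ with $\theta$, such that $F(0,b^j)=F(0,0)$. This vector has at most five blocks, so $Y(b^j)\in\Gamma_9$.

For a selection $\sigma$, let $a^\sigma$ equal $\theta$ on its windows and $0$ elsewhere. Then $X(a^\sigma)$ has at most $4k'+1\le k$ segments. Since $F(0,b^j)=F(0,0)$,
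$$
F(a^\sigma,b^j)-F(a^\sigma,0)=\sum_i\int_0^{a_i^\sigma}\!\!\int_0^{b_i^j}\partial_\alpha\partial_\beta\Psi(1+s_i-\xi,\ 1+t_i-\zeta)\,d\zeta\,d\xi .
$$
A term is negative if $q_i$ has color $j$ and lies in a selected window, and it is zero otherwise. So a ball around $X(a^\sigma)$, with radius slightly below the distance to $Y(0)$, contains $Y(b^j)$ exactly when $j\in\chi(\sigma)$. Step 1 now gives the lower bound. ∎

**Remark.** The same application of Theorem 3.1 gives $O(dk\log n)$ for trajectories in $\mathbb R^d$, for $n$ large. It also gives a logarithmic bound for polygons, flats, and any other semialgebraic family of closed shapes.

### 4.2 Consequences for Analysis

By Theorem 4.1, the sample bounds mentioned in the introduction drop from $O(n/\varepsilon^2)$ to $O(k\log n/\varepsilon^2)$ for random landmarks. The same quantity bounds the length of a sketch, and here no randomness in $Q$ is needed. Write $v(\gamma)=(v_1(\gamma),\dots,v_n(\gamma))$.

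**Theorem 4.2.** *For every set $Q$ of $n\ge k$ planar landmarks and every $0<\varepsilon<1/2$, there is a linear map $\Phi$ from $\mathbb R^n$ to $O(k\log n/\varepsilon^2)$ dimensions such that $\|\Phi v(\gamma)-\Phi v(\gamma')\|$ is within a factor $1\pm\varepsilon$ of $\mathtt d_Q(\gamma,\gamma')$ for all $\gamma,\gamma'\in\Gamma_k$.*

*Proof.* We cover the set $\mathcal Z$ of normalized nonzero differences $z=v(\gamma)-v(\gamma')$ at a scale $\tau\le1$. A pair of curves has $4k+4$ parameters. The signs of $O(nk^2)$ polynomials of constant degree determine the vertex or edge of each curve closest to each landmark. Given these signs, each $z_i$ is a difference of two square roots of rational functions of constant degree, in a constant number of the parameters.

Let $\lambda$ range over a grid in $[-1,1]$ of step at most $\tau/\sqrt n$ that includes $0$ and $\pm1$. Each sign of $z_i-\lambda z_j$ involves only four roots, so it is determined by $O(1)$ polynomials of constant degree. By (F2) there are $(n/\tau)^{O(k)}$ patterns in all.

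A pattern determines a coordinate $j$ of largest absolute value, and it determines $z/|z_j|$ up to Euclidean error $\tau$. Normalizing vectors of length at least $1$ does not increase distances. So $\mathcal Z$ has a $\tau$-cover of size $(n/\tau)^{O(k)}$.

By Dudley's inequality, $\mathcal Z$ has Gaussian width $w=O(\sqrt{k\log n})$. Gordon's theorem states that a scaled Gaussian map to $O((w^2+1)/\varepsilon^2)$ dimensions preserves all norms in a set of unit vectors of width $w$ within $1\pm\varepsilon$, with probability at least $1/2$ (see [Ver] for both results). Divide such a map by $\sqrt n$. ∎

### 4.3 Related Bounds and Techniques

For Hausdorff and Fréchet balls of curves, nearly tight VC-dimension bounds come from polynomial predicates of low degree [DNPP, BCDH]. The treatment of dynamic time warping in [BCDH] uses squared distances, so sums of roots do not arise there.

The work closest to Theorem 3.1 is that of Alon, Defant, Kravitz and Zhu [ADKZ]. They bound the sign patterns of sums of radicals, with exponential dependence on the number of terms, and ask for the true dependence. They also show that $2^{m+1}$ radicals with freely chosen signs can store all sign vectors of length $m$. Our lower bounds are tables of the same kind, realized by metric balls. Binyamini, Kiro, Logunov, Novikov and Zakharov [BKLNZ] prove polynomial bounds on the number of zeros in one variable.

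Average-case root counts such as [Bür] concern a single system with random coefficients. Theorem 3.1 has to hold for all test objects at once. With a fixed additive margin, averaging is known to preserve bounded dimension [BY]; our lower bounds use small margins.

In a second paper [PT2], Phillips and Tang preserve $\mathtt d_Q$ on $\Gamma_k$ using $\tilde O((L/\rho)k^3/\varepsilon^2)$ weighted landmarks. Here $L$ bounds the domain, and $\rho$ is a lower bound on the distances preserved. They expected that a Johnson–Lindenstrauss map for all pairs would also need one of these parameters. Theorem 4.2 needs neither, although it depends on $\log n$ and its coordinates are not landmarks. The route from covering numbers to sketches is standard; see for example [ZK].

Several ingredients of Section 3 have earlier sources. Inferring most signs from a small sample is modeled on the inference dimension of Kane, Lovett, Moran and Zhang [KLMZ]. Doubling inequalities for algebraic functions via valency are developed by Roytwarf and Yomdin [RY]. Lemma 3.4 is a quantitative transversality statement in the spirit of [YC].

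## 5 Conclusion and Discussion

The VC-dimension of landmark distances does grow with the number of landmarks, but for random or slightly perturbed landmarks it grows only logarithmically. Dense landmark sets, which [PT1] uses to obtain the metric property, therefore cost little in sample size once they are perturbed.

Two questions remain. First, the constant $C(\varphi)$, and with it $n_0(k)$, comes from quantifier elimination, and we have not estimated it. Second, we do not know whether the logarithmic bound for trajectories holds for every $Q$. By the remark after Theorem 3.1, the landmark sets with VC-dimension $t\gg\log n$ occupy a volume doubly exponentially small in $t$.
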